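# LATTE: Exact Data Leakage Along the Training Trajectory in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, the server knows which samples make up each batch. The CAFE attack uses this knowledge to recover the inputs to a fully connected layer from aggregated gradients. Its guarantee is asymptotic, and it requires a frozen model and a layer with more neurons than there are training samples. We remove these requirements. Our attack, *leakage along the training trajectory* (LATTE), watches a smooth network being trained by an arbitrary optimizer. Provided that the per-sample gradients do not vanish on average and distinguish the labels, it recovers all $N$ inputs and labels from $O(N\log N)$ rounds. It reaches any precision in polynomial time without further rounds. The result holds for every layer width and every batch size $2\le K\le N-2$, with no rank or general-position condition on the data. The hidden factor is polynomial in $K$ and two regularity parameters, and the dependence on $N$ is optimal. For wide layers and data in general position, we also determine the sharp number of rounds, $(1+o(1))(N/K)\ln N$.

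## 1 Introduction

In vertical federated learning (VFL), several parties hold different features of the same $N$ subjects and train one model together. They must work on the same subjects in each round, so the server announces the indices of every batch. A curious server therefore knows whose gradients it has received, although it sees only their sum.

Jin, Chen, Hsu, Yu and Chen [1] turned this observation into the CAFE attack. Consider the first fully connected (FC) layer, with $d_1$ inputs and $d_2$ outputs. Let $\mathbf H\in\mathbb R^{N\times d_1}$ hold its inputs, and let $\mathbf V\in\mathbb R^{N\times d_2}$ hold the gradients of the loss at its outputs. Theorems 1 and 2 of [1] show that the attack converges to $\mathbf V$ and $\mathbf H$ as the number of rounds tends to infinity. They assume that $N<d_2$, that $\operatorname{rank}\mathbf V=N$, and that the model parameters never change.

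The last assumption is the most serious, because a server that follows the protocol does update the model. The experiments in [1] show CAFE degrading as the learning rate grows, and a large learning rate is suggested there as a defense.

We prove that exact recovery is possible during training. Our contributions are the following.

**C1)** We give a polynomial-time attack that recovers $\mathbf H$, the labels, and the matrix $\mathbf V$ of every round while the parameters move arbitrarily (Theorem 3). It assumes no relation among $N$, $d_1$ and $d_2$. The batch may be larger than both dimensions of the layer, and the data may be linearly dependent or contain duplicates.

**C2)** The number of rounds is $\mathrm{poly}(K,L,1/\gamma)\cdot N\log(Nd_1|\mathcal Y|/\delta)$, independently of the target precision. Here $L$ measures smoothness, $\gamma$ is the average gradient size, $\mathcal Y$ is the label set, and $\delta$ is the failure probability.

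**C3)** For wide layers, which are the setting of [1], we give a simpler attack that needs no smoothness. For data in general position and $K=o(\min\{N,d_1\})$, it uses $(1+o(1))(N/K)\ln N$ rounds (Theorem 4).

**C4)** A matching lower bound shows that the order $N\log N$ in C2 and the leading constant in C3 are optimal (Theorem 5).

The main new ingredient is Lemma 3. It shows that second moments of aggregated gradients confine each sample to one of polynomially many three-dimensional subspaces, whatever the data and the trajectory are.

## 2 Related Work

**Attacks on one round.** Gradient matching [2, 3] is widely used but has no global guarantee. For a single sample, the input to an FC layer is a ratio of weight and bias gradients [3, 4]. For a batch, the gradient has low rank, which is exploited in [5, 6]. SPEAR and SPEAR++ [7, 8] combine low rank with ReLU sparsity to recover batches exactly when $K\le\min\{d_1,d_2\}$. Wang, Lee and Lei [9] prove approximate recovery of linearly independent samples from a wide network with random parameters. Other exact attacks let the server craft the parameters [10, 11].

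**Attacks on many rounds.** Lam et al. [12] and So et al. [13] observe that sums over changing subsets reveal the individual terms. Exact disaggregation of this kind needs the terms to stay fixed. AGIC [14] combines gradients from different epochs empirically. We know of no earlier guarantee of exact recovery for arbitrary data under moving parameters.

**Dictionary learning.** If the network is ignored, our problem resembles dictionary learning with known supports. Its generic local uniqueness is studied in [15], and subspace intersection is used in [15, 16]. Theorem 4 borrows that idea. Such methods need $K\le d_1$, and Proposition 1 shows that no method that ignores the network can prove Theorem 3.

**Table 1: Recovery guarantees for a server that does not craft the parameters.**

| Method | Parameters | Size restriction | Other conditions | Rounds |
|---|---|---|---|---|
| CAFE [1] | frozen | $N<d_2$, $K<N$ | $\operatorname{rank}\mathbf V=N$ | asymptotic |
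| Disaggregation [12, 13] with [4] | frozen | $K<N$ | nonzero gradients | at least $N$ |
| SPEAR [7] | one snapshot | $K\le d_1,d_2$ | full rank, ReLU, cost exponential in $K$ | one per batch |
| **Theorem 3** | **arbitrary trajectory** | $2\le K\le N-2$ | Assumptions 1 and 2 | $\Theta(N\log N)$, other parameters fixed |
| **Theorem 4** | **arbitrary trajectory** | $K\le d_2$, $K=o(\min\{N,d_1\})$ | full-rank batches, general position | $(1+o(1))\frac NK\ln N$ |

## 3 LATTE: Leakage Along the Training Trajectory

### 3.1 Preliminaries

**Data.** Sample $n\in[N]$ is $z_n=(h_n,y_n)$. The vector $h_n\in\mathbb R^{d_1}$ is its input to the first FC layer, and $\|h_n\|\le1$. The label $y_n$ lies in a finite set $\mathcal Y$. We write $a_n=(h_n;1)\in\mathbb R^{d_1+1}$.

The vectors $h_n$ do not change over time. Thus either the FC layer is the input layer, in which case $h_n$ is the raw record and all parameters may be trained, or the layers before it are frozen.

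**Batches.** In round $t$, the parameters $\Theta^t$ are determined first, by any rule. Then a batch $S_t\subset[N]$ of size $K$ is drawn uniformly, independently of everything before it, as in [1]. Its indicator vector is $s_t$. We write $\mathbb E_t$ for expectation over $S_t$ given the past and $\Theta^t$, and we put
$$p=\frac KN,\qquad q=\frac{K-1}{N-1}.$$

**Gradients.** As in [1], the loss is an average of per-sample losses. Let $v_t(h,y)\in\mathbb R^{d_2}$ be the gradient of the loss of $(h,y)$ with respect to the layer's output, at $\Theta^t$. Stacking the weight and bias gradients of that sample gives
$$g_t(h,y)=(h;1)\,v_t(h,y)^\top .$$
The server observes $S_t$ and
$$G_t=\sum_{n\in S_t}g_t(z_n).\tag{1}$$
It knows the architecture and $\Theta^t$, so it can evaluate and differentiate $g_t$ at any trial point. CAFE's third step uses the same ability.

**Assumption 1 (smoothness).** There is $L\ge1$ such that, for all $t$ and $y$ and on the ball $\|h\|\le2$, we have $\|g_t(h,y)\|_F\le1$, and the derivative of $h\mapsto g_t(h,y)$ has norm at most $L$ and is $L$-Lipschitz.

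The attack uses $3T$ rounds, split into consecutive windows $W_1,W_2,W_3$ of length $T$.

**Assumption 2 (gradients are informative on average).** There is $\gamma\in(0,1]$ such that, for each window $W$, each $n$ and each $y\ne y_n$,
$$\frac1T\sum_{t\in W}\|v_t(z_n)\|^2\ge\gamma^2,\qquad \frac1T\sum_{t\in W}\|v_t(h_n,y)-v_t(z_n)\|^2\ge\gamma^2 .$$

The attacker knows $L$ and $\gamma$. If it also holds the labels, it searches only over the true label of each sample, and the second inequality is unnecessary.

For example, in softmax regression $v_t(h,y)$ is the predicted distribution minus the one-hot label. If the weights stay bounded, then after rescaling the loss both assumptions hold for every data set and every trajectory, with $L$ and $\gamma$ independent of $N$ and $T$. For this model, Theorem 2 of [1] requires more classes than samples.

### 3.2 Why is recovery during training difficult?

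With frozen parameters, (1) is a linear system in $N$ fixed matrices. It can be solved once the vectors $s_t$ span $\mathbb R^N$, and each nonzero matrix then reveals its $h_n$. So in the frozen case, the conditions $N<d_2$ and $\operatorname{rank}\mathbf V=N$ can already be dropped by combining known ideas [4, 12, 13].

During training, each round brings $K$ new unknown vectors $v_t(z_n)$. Averaging over rounds can fail because these vectors may change sign. Fitting (1) through the network is a nonconvex problem in $Nd_1$ variables. Moreover, for large batches the network cannot be ignored.

**Proposition 1.** *Let $K>d_1$, and let the vectors $v_t(z_n)$ be independent and uniform on a ball. Consider an attack that sees only finitely many pairs $(S_t,G_t)$. Among the data sets in which every $K$ of the $a_n$ span $\mathbb R^{d_1+1}$, it recovers at most countably many with positive probability.*

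*Proof.* Given the batches, $(G_t)_t$ is a surjective linear image of the vectors $v_t(z_n)$, so it has a Lebesgue density. The sets of transcripts on which the attack gives different outputs are disjoint. A $\sigma$-finite measure gives positive mass to at most countably many disjoint sets. For a randomized attack, include its seed in the transcript. ∎

### 3.3 LATTE implementation

LATTE first uses the rank-one form of $g_t$ to reduce the search to three dimensions. It then uses the network to carry out that search and to refine the answer. Set
$$\Lambda=\frac{10KL}{\gamma},\qquad\theta=\Lambda^{-40}.$$

**Prerequisite.** In Theorems 1–3, we assume that $2\le K\le N-2$, that Assumption 1 holds, and that
$$T\ \ge\ C_0\,\Lambda^{80}\,N\ln\frac{Nd_1|\mathcal Y|\Lambda}{\delta},\tag{2}$$
where $C_0$ is an absolute constant and $\delta\in(0,1)$. Assumption 2 is a property of the random trajectory. *All three theorems hold on one event of probability at least $1-\delta$, whenever the trajectory satisfies Assumption 2.*

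**Step I: Build a list of candidates for each sample.** Let $\mathcal Q$ be the set of positive semidefinite block matrices $Q=(Q_{nm})_{n,m\in[N]}$ with blocks of order $d_1+1$ and $\operatorname{tr}Q_{nn}\le1$. Define
$$\Phi_Q(S)=\sum_{n,m\in S}Q_{nm},\qquad B_Q(i,j)=Q_{ii}+Q_{jj}+(K-1)(Q_{ij}+Q_{ji}).$$
Compute $\hat Q\in\mathcal Q$ that minimizes, to within $\theta$, the convex quadratic
$$\mathcal F_1(Q)=\mathbb E_S\|\Phi_Q(S)\|_F^2-\frac2T\sum_{t\in W_1}\langle G_tG_t^\top,\Phi_Q(S_t)\rangle .\tag{3}$$
Here $S$ is a uniform $K$-set. The expectation is explicit, since it involves inclusion probabilities of at most four indices. Replacing the empirical quadratic term by its expectation is a device from matrix completion [17].

For each $n$ and each pair $\{i,j\}\not\ni n$, let $U_{nij}$ be the span of the three leading left singular vectors of
$$\big[\,B_{\hat Q}(n,i)\ \ B_{\hat Q}(n,j)\ \ B_{\hat Q}(i,j)\,\big].\tag{4}$$
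If $d_1=1$, let $U_{nij}$ be the whole space.

In an orthonormal basis of $U_{nij}$, take all points whose coordinates are multiples of $\Lambda^{-5}$ in $[-2,2]$. View each point in $\mathbb R^{d_1+1}$, delete its last entry, project the result onto the unit ball, and pair it with every label. Let $\mathcal Z_n$ be the union of these candidates over all $\{i,j\}$. Then $|\mathcal Z_n|\le N^2(5\Lambda^5)^3|\mathcal Y|$.

**Theorem 1.** *For all but at most $\Lambda^{-6}N$ indices $n$, the list $\mathcal Z_n$ contains a candidate $(h,y_n)$ with $\|h-h_n\|\le2\Lambda^{-5}$.*

The proof is in Appendix B. When $N$ is large, most pairs of samples never share a batch. The semidefinite constraint is what lets us estimate their second moments nevertheless.

**Step II: Recover every sample approximately.** Put
$$w_{n,t}=\frac{s_t[n]-q}{p(1-q)},$$
so that $\mathbb E_t[w_{n,t}G_t]=g_t(z_n)$. Let $\hat z_n\in\mathcal Z_n$ minimize
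$$\mathcal F_{2,n}(z)=\frac1T\sum_{t\in W_2}\Big(\|g_t(z)\|_F^2-2w_{n,t}\langle G_t,g_t(z)\rangle\Big).\tag{5}$$

This locates most samples. To reach all of them, subtract the predicted gradients of the other batch members:
$$R_{n,t}=G_t-\sum_{m\in S_t\setminus\{n\}}g_t(\hat z_m)\qquad(t\in W_3,\ n\in S_t).$$
For a sequence $F=(F_t)$ of scalars, vectors or matrices, write
$$\|F\|_{(n)}^2=\frac1{pT}\sum_{t\in W_3:\ n\in S_t}\|F_t\|_F^2 .$$
Let $P_h=[\,I_{d_1}\ \ {-h}\,]$, which annihilates $(h;1)$. Compute
$$\tilde h_n\in\arg\min_{\|h\|\le1}\|P_hR_n\|_{(n)},\qquad \tilde y_n\in\arg\min_{y\in\mathcal Y}\|R_n-g(\tilde h_n,y)\|_{(n)} .\tag{6}$$
The first problem is convex least squares.

**Theorem 2.** *For every $n$, we have $\tilde y_n=y_n$ and $\|\tilde h_n-h_n\|\le1/\Lambda$.*

The proof is in Appendix C.

**Step III: Recover the data exactly.** For a matrix $X$ with rows $x_1,\dots,x_N$, let
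$$\mathcal F_3(X)=\frac1{2pT}\sum_{t\in W_3}\Big\|\sum_{n\in S_t}g_t(x_n,\tilde y_n)-G_t\Big\|_F^2 .\tag{7}$$
Start from the matrix $X^0$ with rows $\tilde h_n$. Run gradient descent with step size $\gamma^2/(64K^3L^4)$, projecting each row after every step onto the ball of radius $1/\Lambda$ around $\tilde h_n$. Every iteration reuses the stored gradients.

**Theorem 3 (main result).** *Let $d_1,d_2\ge1$ and $2\le K\le N-2$. Take any data set and any rule for updating the parameters such that Assumption 1 holds, and let $T$ satisfy (2). With probability at least $1-\delta$, if the trajectory satisfies Assumption 2, then LATTE recovers every label from $3T$ rounds, and*
$$\|X^j-\mathbf H\|_F^2\le N(1-\Lambda^{-4})^j\qquad\text{for all }j\ge0 .$$
*Thus these rounds determine $\mathbf H$ exactly. Precision $\varepsilon$ costs $\mathrm{poly}(T,d_1,d_2,|\mathcal Y|,\log(1/\varepsilon))$ arithmetic operations and evaluations of $g_t$ and its derivative.*

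The proof is in Appendix D. Evaluating $v_t$ at the recovered samples gives the matrix $\mathbf V$ of every round, so both conclusions of [1] extend to training.

### 3.4 The optimal number of rounds

If the vectors $v_t(z_n)$, $n\in S_t$, are linearly independent, then the column space $\operatorname{col}G_t$ equals $\operatorname{span}\{a_n:n\in S_t\}$. We call such a round *full rank*. The hypothesis $\operatorname{rank}\mathbf V=N$ of [1] makes every round full rank, but a full-rank round needs only $d_2\ge K$.

In this situation the server can compute
$$\mathcal L_n=\bigcap_{t\le T:\ n\in S_t}\operatorname{col}G_t .$$
If $\mathcal L_n=\mathbb Ra_n$, then normalizing the last coordinate gives $h_n$. The next result uses neither Assumption 1 nor Assumption 2, so it also applies to ReLU networks.

**Theorem 4.** *Let $2\le K<r\le N$, and suppose that any $r$ of the $a_n$ are linearly independent. Put $\rho=(K-1)/(r-1)$. For every $\alpha\in(0,1]$, the probability that all $T$ rounds are full rank and yet $\mathcal L_n\ne\mathbb Ra_n$ for some $n$ is at most*
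$$Nr^\alpha\exp\big(-(1-\rho^\alpha)KT/N\big).$$
*It is at most $\delta$ when $T\ge\frac NK\cdot\frac{r-1}{r-K}\ln\frac{Nr}\delta$. If $K/r\to0$, it tends to zero when $T\ge(1+\varepsilon)\frac NK\ln N$, for any fixed $\varepsilon>0$.*

Take $N=800$ and $K=40$ as in [1], and $r=400$. Then 384 rounds give failure probability at most $0.01$. The linear system in CAFE's first step is underdetermined before round 800, even for a frozen model.

**Theorem 5.** *Fix the labels, and draw the $h_n$ independently from atomless distributions. Suppose that training uses the data only through the batch gradients. Any attack on $T$ rounds outputs $\mathbf H$ with probability at most $1/\big(N(1-K/N)^T\big)$. If $K=o(N)$, this tends to zero when $T\le(1-\varepsilon)\frac NK\ln N$, for any fixed $\varepsilon>0$.*

Theorem 5 is the coupon collector bound. Both theorems are proved in Appendix E.

### 3.5 Consequences for defense strategies

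The learning rate does not appear in Theorem 4, and it affects Theorem 3 only through $L$ and $\gamma$. Under the assumptions of Theorem 3, narrowing the layer does not prevent recovery, and enlarging the batch delays it by at most a polynomial factor. Defenses that alter the reported gradients, such as added noise or the fake gradients of [1], are outside our model.

## 4 Conclusions

Known batch indices let a passive server recover the inputs to an FC layer exactly while the model is being trained. For smooth networks with informative gradients, this holds for arbitrary data and layer dimensions, with the optimal dependence of the number of rounds on $N$.

The results are theoretical, and we report no experiments. The exponent in (2) is large and unoptimized, so only Theorem 4 gives a round count of practical size. We leave open the best dependence on $K$, narrow ReLU layers, and feature extractors that are trained in front of the FC layer.

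---

# Supplementary Material

For matrices, $\|\cdot\|$ is the operator norm. We repeatedly use $\Lambda\ge20$ and $K^aL^b\gamma^{-c}\le(\Lambda/10)^{\max\{a,b,c\}}$ for $a,b,c\ge0$.

## A The High-Probability Event

The matrix Freedman inequality [18, Theorem 1.2] gives the following. Let $Y_t$ be symmetric $m\times m$ martingale differences with $\|Y_t\|\le R$ and $\|\sum_t\mathbb E_tY_t^2\|\le\sigma^2$ almost surely. Then
$$\Pr\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).$$

**Lemma 1.** *For $t$ in a window $W$, let $Z_t$ be a symmetric $m\times m$ matrix determined once $S_t$ is drawn. Suppose that $\|Z_t\|\le\beta N$ and $\|\mathbb E_tZ_t^2\|\le\beta^2N$. Then, except with probability $2m\exp(-\theta^2T/(4N))$,*
$$\Big\|\frac1T\sum_{t\in W}(Z_t-\mathbb E_tZ_t)\Big\|\le\theta\beta .$$

*Proof.* Take $Y_t=Z_t-\mathbb E_tZ_t$, $R=2\beta N$, $\sigma^2=T\beta^2N$ and $x=\theta\beta T$. ∎

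We apply the lemma to four families. Note that $\|G_t\|_F\le K$ and $s_ts_t^\top\preceq K\operatorname{diag}(s_t)$.

**(E1)** On $W_1$, take $Z_t=N\,s_ts_t^\top\otimes G_tG_t^\top$ and $\beta=K^4$. Here $\|Z_t\|\le NK^3$ and $Z_t^2\preceq N^2K^6\operatorname{diag}(s_t)\otimes I$, so $\|\mathbb E_tZ_t^2\|\le NK^7$.

**(E2)** On $W_2$, for each $n$ and $z\in\mathcal Z_n$, take $Z_t=w_{n,t}\langle G_t,g_t(z)\rangle$ and $\beta=2K$. The lists are fixed before $W_2$ begins. The hypotheses follow from $|w_{n,t}|\le N$ and $\mathbb E_t|w_{n,t}|=1+(K-1)/K\le2$.

**(E3)** On $W_3$, for each $n$, take $Z_t=s_t[n]f_t/p$. This satisfies the hypotheses whenever $|f_t|\le\beta$. Define
$$\xi_{n,t}=\sum_{m\in S_t\setminus\{n\}}\big(g_t(z_m)-g_t(\hat z_m)\big).$$
We use the following choices:

- $f_t=1$ and $f_t=\|v_t(z_n)\|^2$, with $\beta=1$;
- $f_t=\|g_t(h_n,y)-g_t(z_n)\|_F^2$ for each $y\in\mathcal Y$, with $\beta=4$;
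- $f_t=\|\xi_{n,t}\|_F^2$, with $\beta=4K^2$.

**(E4)** Let $J_{n,t}$ be the derivative of $g_t(\cdot,y_n)$ at $h_n$. On $W_3$, let $Z_t$ be the matrix of the quadratic form
$$(e_1,\dots,e_N)\mapsto\frac1p\Big\|\sum_{n\in S_t}J_{n,t}e_n\Big\|_F^2,$$
and take $\beta=KL^2$. Since $0\preceq Z_t\preceq NL^2\operatorname{diag}(s_t)\otimes I$, we have $\mathbb E_tZ_t^2\preceq NL^2\,\mathbb E_tZ_t\preceq NKL^4I$.

The sum of the dimensions $m$ over all these applications is bounded by a fixed polynomial in $N,d_1,|\mathcal Y|,\Lambda$. By (2) and a union bound, all the conclusions hold together with probability at least $1-\delta$. Assumption 2 has not been used so far. In Appendices B–D, we fix an outcome in this event that also satisfies Assumption 2.

## B Proof of Theorem 1

The first lemma passes from batches to pairs.

**Lemma 2.** *Let $|I|=K+2$, and let matrices $D_{ij}$ be indexed by the unordered pairs in $I$. For each $K$-set $S\subset I$, put $\Delta(S)=\sum_{\{i,j\}\subset S}D_{ij}$. Then $\|D_{ij}\|\le4\max_S\|\Delta(S)\|$ for every pair.*

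*Proof.* Fix $\{i,j\}$. Give $S$ the weight $1$, $-(K-2)/2$ or $\binom{K-1}2$ according as $|S\cap\{i,j\}|$ is $2$, $1$ or $0$. There are $\binom K2$, $2K$ and $1$ such sets, respectively.

Consider the weighted sum of the $\Delta(S)$. A pair that shares one index with $\{i,j\}$ has coefficient
$$\binom{K-1}2-(K-1)\frac{K-2}2=0 .$$
A pair disjoint from $\{i,j\}$ has coefficient
$$\binom{K-2}2-(K-2)^2+\binom{K-1}2=0 .$$
The weighted sum is therefore $\binom K2D_{ij}$. The absolute weights add up to $\binom K2+K(K-2)+\binom{K-1}2\le4\binom K2$. ∎

A single pair can hide a sample, because $B_Q(i,j)$ may vanish through cancellation. The next lemma shows that such cancellation cannot occur in all triangles through a sample at once.

**Lemma 3.** *Let $K\ge2$. Let $C$ be a positive semidefinite matrix with positive diagonal, indexed by $\{n\}\cup J$, where $|J|=K$ and $n\notin J$. Define*
$$b_{kl}(u)=C_{kk}u_k^2+C_{ll}u_l^2+2(K-1)C_{kl}u_ku_l .$$
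*Then there are distinct $i,j\in J$ such that, for every real vector $u$,*
$$C_{nn}u_n^2\le8K^3\max\{|b_{ni}(u)|,\ |b_{nj}(u)|,\ |b_{ij}(u)|\}.$$

*Proof.* After rescaling the coordinates of $u$, we may assume that $C$ has unit diagonal. Then $|C_{kl}|\le1$.

Suppose that the claim fails for every pair. For each $\{i,j\}\subset J$, there is then a vector $u$, depending on the pair, with $u_n=1$ and with all three forms smaller than $1/(8K^3)$ in absolute value. From
$$1+u_i^2+2(K-1)C_{ni}u_i<\tfrac12$$
we obtain $(K-1)C_{ni}u_i<-1/4$. Hence $|u_i|>1/(4K)$, and the sign of $u_i$ is
$$\epsilon_i:=-\operatorname{sign}C_{ni}.$$
This sign does not depend on the pair. The same conclusions hold for $j$. Put $\epsilon_n=1$.

For distinct $k,l\in\{n,i,j\}$, the inequality $u_k^2+u_l^2\ge2|u_ku_l|$ gives
$$2|u_ku_l|\big(1+(K-1)\epsilon_k\epsilon_lC_{kl}\big)\le b_{kl}(u)<\frac1{8K^3}.$$
Since $|u_ku_l|>1/(16K^2)$, the bracket is less than $1/K$. Equivalently,
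$$\epsilon_k\epsilon_lC_{kl}<-\frac1K .$$
Every pair in $\{n\}\cup J$ lies in one of these triangles. Therefore
$$\epsilon^\top C\epsilon<(K+1)-\frac{(K+1)K}{K}=0,$$
which contradicts positive semidefiniteness. ∎

**Accuracy of the convex program.** Define
$$C_{nm}=\frac1T\sum_{t\in W_1}\langle v_t(z_n),v_t(z_m)\rangle,\qquad Q^*_{nm}=C_{nm}a_na_m^\top=\frac1T\sum_{t\in W_1}g_t(z_n)g_t(z_m)^\top .$$
Both $C$ and $Q^*$ are Gram matrices. Assumption 1 gives $Q^*\in\mathcal Q$, and Assumption 2 gives $C_{nn}\ge\gamma^2$.

Let $\Xi=\frac1T\sum_t(Z_t-\mathbb E_tZ_t)$ for the matrices in (E1). For every $Q$,
$$\langle Z_t,Q\rangle=N\langle G_tG_t^\top,\Phi_Q(S_t)\rangle .$$
The matrices $g_t(z_n)$ are determined before $S_t$ is drawn, so
$$\Big\langle\frac1T\sum_t\mathbb E_tZ_t,\ Q\Big\rangle=N\,\mathbb E_S\langle\Phi_{Q^*}(S),\Phi_Q(S)\rangle .$$
Consequently, simultaneously for all $Q$,
$$\mathcal F_1(Q)=\mathbb E_S\|\Phi_Q(S)-\Phi_{Q^*}(S)\|_F^2-\mathbb E_S\|\Phi_{Q^*}(S)\|_F^2-\frac2N\langle\Xi,Q\rangle .$$
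For $Q\in\mathcal Q$, we have $|\langle\Xi,Q\rangle|\le\|\Xi\|\operatorname{tr}Q\le\theta K^4N$. Put $\Delta=\Phi_{\hat Q}-\Phi_{Q^*}$. Since $\mathcal F_1(\hat Q)\le\mathcal F_1(Q^*)+\theta$,
$$\mathbb E_S\|\Delta(S)\|_F^2\le5\theta K^4.\tag{8}$$

**Most indices are good.** Call $n$ *good* if it lies in some $(K+2)$-set $I$ such that $\|\Delta(S)\|\le\Lambda^{-14}$ for all $K$-sets $S\subset I$.

Draw a uniform $(K+2)$-set $I$ and a uniform element $n$ of $I$. Then $n$ is uniform on $[N]$. If $n$ is not good, $I$ contains a $K$-set that violates the bound. By (8), Markov's inequality and a union bound, the fraction of indices that are not good is at most
$$\binom{K+2}2\cdot5\theta K^4\Lambda^{28}\le10K^6\Lambda^{-12}\le\Lambda^{-6}.$$

**Good indices have accurate candidates.** Let $n$ be good, with set $I$. For every $Q$ and every $K$-set $S$,
$$\Phi_Q(S)=\frac1{K-1}\sum_{\{i,j\}\subset S}B_Q(i,j).$$
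Lemma 2 therefore gives, for all pairs in $I$,
$$\|B_{\hat Q}(k,l)-B_{Q^*}(k,l)\|\le\eta:=4K\Lambda^{-14}.$$

Apply Lemma 3 to $n$ and any $K$ other elements of $I$, obtaining $i$ and $j$. The matrix (4) is within $\sqrt3\eta$ of the corresponding matrix for $Q^*$. The columns of the latter lie in $\operatorname{span}\{a_n,a_i,a_j\}$. Hence all singular values of (4) after the third are at most $\sqrt3\eta$.

For a unit vector $x\perp U_{nij}$ and each pair $\{k,l\}\subset\{n,i,j\}$, it follows that
$$|x^\top B_{Q^*}(k,l)x|\le\sqrt3\eta+\eta\le3\eta .$$
With $u_k=\langle a_k,x\rangle$, the left side is $|b_{kl}(u)|$. Lemma 3 yields
$$\langle a_n,x\rangle^2\le\frac{24K^3\eta}{\gamma^2}=\frac{96K^4}{\gamma^2}\Lambda^{-14}\le\Lambda^{-10}.$$

Thus $a_n$ is within $\Lambda^{-5}$ of $U_{nij}$. Its projection onto $U_{nij}$ has norm at most $\sqrt2$, so that projection is within $\Lambda^{-5}$ of a grid point. Deleting the last entry and projecting onto the unit ball do not increase distances, and together they send $a_n$ to $h_n$. The resulting candidate is within $2\Lambda^{-5}$ of $h_n$, and it is paired with every label. ∎

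## C Proof of Theorem 2

For $\|h\|\le1$ and any $y$, we have
$$\|P_h\|\le\sqrt2,\qquad P_hg_t(h,y)=0,\qquad P_hg_t(z_n)=(h_n-h)v_t(z_n)^\top.\tag{9}$$

**Selection from the lists.** Fix a good index $n$, and put
$$d(z)^2=\frac1T\sum_{t\in W_2}\|g_t(z)-g_t(z_n)\|_F^2 .$$
We have $\mathbb E_t\,s_t[n]=p$ and $\mathbb E_t\,s_t[n]s_t[m]=pq$ for $m\ne n$. This gives $\mathbb E_t[w_{n,t}G_t]=g_t(z_n)$.

By (E2), on $\mathcal Z_n$ the score $\mathcal F_{2,n}(z)$ is within $4K\theta$ of $d(z)^2$ minus a constant independent of $z$. Comparing $\hat z_n=(\hat h_n,\hat y_n)$ with the candidate from Theorem 1 gives
$$d(\hat z_n)^2\le(2L\Lambda^{-5})^2+8K\theta\le\Lambda^{-8}.$$

By (9) and Assumption 2, $\gamma\|\hat h_n-h_n\|\le\sqrt2\,d(\hat z_n)$. Hence $L\|\hat h_n-h_n\|\le\Lambda^{-3}$. If $\hat y_n\ne y_n$, then Assumption 2 and $\|a_n\|\ge1$ would give
$$\gamma\le d(h_n,\hat y_n)\le d(\hat z_n)+L\|\hat h_n-h_n\|\le2\Lambda^{-3}<\gamma .$$
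So $\hat y_n=y_n$, and $\|g_t(\hat z_n)-g_t(z_n)\|_F\le\Lambda^{-3}$ for every $t$.

For an index that is not good, this difference is at most $2$. Therefore, for every $t$,
$$\frac1N\sum_{m}\|g_t(\hat z_m)-g_t(z_m)\|_F^2\le5\Lambda^{-6}.\tag{10}$$

**Recovery of all samples.** Now let $n$ be arbitrary. When $n\in S_t$, we have $R_{n,t}=g_t(z_n)+\xi_{n,t}$. Given $n\in S_t$, every other index belongs to $S_t$ with probability $q\le K/N$. The estimates $\hat z_m$ are fixed before $W_3$ begins, so Cauchy–Schwarz and (10) give
$$\frac1p\,\mathbb E_t\big[s_t[n]\,\|\xi_{n,t}\|_F^2\big]\le5K^2\Lambda^{-6}.$$
By (E3),
$$\|1\|_{(n)}^2\le2,\qquad\|\xi_n\|_{(n)}^2\le5K^2\Lambda^{-6}+4K^2\theta\le\Lambda^{-4}.\tag{11}$$
By (E3) and Assumption 2, for $y\ne y_n$,
$$\|v(z_n)\|_{(n)}^2\ge\frac{\gamma^2}2,\qquad\|g(h_n,y)-g(z_n)\|_{(n)}^2\ge\frac{\gamma^2}2.\tag{12}$$

Using (9) and the minimality of $\tilde h_n$,
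$$
\begin{aligned}
\|\tilde h_n-h_n\|\,\|v(z_n)\|_{(n)}
&\le\|P_{\tilde h_n}R_n\|_{(n)}+\sqrt2\|\xi_n\|_{(n)}\\
&\le\|P_{h_n}R_n\|_{(n)}+\sqrt2\|\xi_n\|_{(n)}
\ \le\ 2\sqrt2\,\|\xi_n\|_{(n)} .
\end{aligned}
$$
Thus $\|\tilde h_n-h_n\|\le4\Lambda^{-2}/\gamma\le1/\Lambda$.

Finally, for each $y$, the quantity $\|R_n-g(\tilde h_n,y)\|_{(n)}$ differs from $\|g(z_n)-g(h_n,y)\|_{(n)}$ by at most
$$\Lambda^{-2}+\sqrt2L/\Lambda<\gamma/10 .$$
It is therefore below $\gamma/10$ for $y=y_n$. By (12), it exceeds $\gamma/\sqrt2-\gamma/10$ for every other label. Hence $\tilde y_n=y_n$. ∎

## D Proof of Theorem 3

We verify a local regularity condition of the kind used in [19]. By Theorem 2, the labels in (7) are correct, and $\mathbf H$ belongs to the convex set
$$\mathcal X=\{X:\ \|x_n-\tilde h_n\|\le1/\Lambda\text{ for all }n\}.$$
Fix $X\in\mathcal X$. Let $E=X-\mathbf H$ have rows $e_n$, so that $\|e_n\|\le2/\Lambda$.

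**Curvature at the true data.** The product rule gives $P_{h_n}J_{n,t}e=e\,v_t(z_n)^\top$. Hence
$$\|J_{n,t}e\|_F^2\ge\tfrac12\|e\|^2\|v_t(z_n)\|^2 .$$
For matrices $M_n$ that are fixed before $S_t$ is drawn,
$$\frac1p\,\mathbb E_t\Big\|\sum_{n\in S_t}M_n\Big\|_F^2=(1-q)\sum_n\|M_n\|_F^2+q\Big\|\sum_nM_n\Big\|_F^2 .$$
This is the Hessian computation behind Theorem 1 of [1]. Since $1-q=(N-K)/(N-1)\ge1/K$, Assumption 2 and (E4) imply
$$\frac1{pT}\sum_{t\in W_3}\|A_t\|_F^2\ge\Big(\frac{\gamma^2}{2K}-\theta KL^2\Big)\|E\|_F^2\ge\frac{\gamma^2}{4K}\|E\|_F^2,\qquad A_t:=\sum_{n\in S_t}J_{n,t}e_n .\tag{13}$$

**The nonlinear terms.** Put $\ell_t=\sum_{n\in S_t}\|e_n\|$. By Cauchy–Schwarz and the first bound in (11),
$$\frac1{pT}\sum_{t\in W_3}\ell_t^2\le2K\|E\|_F^2.\tag{14}$$
Let $J'_{n,t}$ be the derivative of $g_t(\cdot,y_n)$ at $x_n$. By Assumption 1 and Taylor's theorem,
$$\sum_{n\in S_t}g_t(x_n,y_n)-G_t=A_t+\omega_t,\qquad\sum_{n\in S_t}J'_{n,t}e_n=A_t+\omega'_t,$$
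where $\|\omega_t\|_F\le L\ell_t/\Lambda$ and $\|\omega'_t\|_F\le2L\ell_t/\Lambda$.

Expanding $\|A+\omega+\omega'\|_F^2\ge0$ shows that
$$\langle A+\omega,A+\omega'\rangle\ge\tfrac12\big(\|A\|_F^2-\|\omega\|_F^2-\|\omega'\|_F^2\big).$$
Together with (13) and (14), this gives
$$\langle\nabla\mathcal F_3(X),E\rangle\ge\Big(\frac{\gamma^2}{8K}-\frac{5KL^2}{\Lambda^2}\Big)\|E\|_F^2\ge\mu\|E\|_F^2,\qquad\mu:=\frac{\gamma^2}{16K}.$$

The residual in round $t$ has norm at most $L\ell_t$, and each $J'_{n,t}$ has norm at most $L$. Inequality (14) holds for any matrix in place of $E$. Pairing $\nabla\mathcal F_3(X)$ with an arbitrary direction and using Cauchy–Schwarz therefore gives
$$\|\nabla\mathcal F_3(X)\|_F\le M\|E\|_F,\qquad M:=2KL^2 .$$

**Contraction.** The step size equals $\mu/M^2$, so
$$\Big\|E-\frac\mu{M^2}\nabla\mathcal F_3(X)\Big\|_F^2\le\Big(1-\frac{\mu^2}{M^2}\Big)\|E\|_F^2\le(1-\Lambda^{-4})\|E\|_F^2 .$$
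Projection onto $\mathcal X$ does not increase the distance to $\mathbf H$. Since $\|X^0-\mathbf H\|_F^2\le N$, the stated bound follows.

**Running time.** Step I solves a convex quadratic semidefinite program of order $N(d_1+1)$ to accuracy $\theta$, and computes fewer than $N^3$ singular value decompositions. Step II scans lists of polynomial size and solves $N$ least-squares problems. Step III reaches precision $\varepsilon$ in $O(\Lambda^4\log(N/\varepsilon))$ iterations. Since $N,\Lambda\le T$, the total cost is polynomial as claimed. ∎

## E Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

If all rounds are full rank, then $\mathcal L_n$ is the intersection of the spaces $\operatorname{span}\{a_m:m\in S_t\}$ over the batches that contain $n$. This intersection depends only on the batches, so we analyze it directly.

Fix $n$ and work in the quotient by $\mathbb Ra_n$. Condition on the set of rounds that contain $n$. In those rounds, the sets $S_t\setminus\{n\}$ are independent uniform $(K-1)$-sets. Let $\kappa_j$ be the dimension, in the quotient, of the intersection after $j$ of them. Then $\kappa_1=K-1=(r-1)\rho$.

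Generate the next set in two stages. First choose a uniform $(r-1)$-set $I\subset[N]\setminus\{n\}$, and then a uniform $(K-1)$-subset $I'\subset I$.

The vectors $a_m$, $m\in I$, are independent in the quotient. The part of the current intersection that lies in their span is therefore identified with a subspace of $\mathbb R^I$, of some dimension $\kappa\le\kappa_j$. Before drawing $I'$, choose $\kappa$ coordinates that determine the vectors of this subspace.

The new intersection consists of the vectors of this subspace that are supported on $I'$. Its dimension is at most the number of chosen coordinates that lie in $I'$, and this number has mean $\rho\kappa$. Hence $\mathbb E\kappa_{j+1}\le\rho\,\mathbb E\kappa_j$.

By Markov's inequality, the failure probability for $n$ after $j$ appearances is at most
$$\min\{1,r\rho^j\}\le r^\alpha\rho^{\alpha j}.$$
This also holds for $j=0$. The number of appearances is binomial with parameters $T$ and $p$. Averaging over it gives at most
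$$r^\alpha\big(1-p(1-\rho^\alpha)\big)^T\le r^\alpha\exp\big(-(1-\rho^\alpha)pT\big).$$
A union bound over $n$ proves the main estimate.

Taking $\alpha=1$ gives the first consequence. If $K/r\to0$, take $\alpha=(\ln(1/\rho))^{-1/2}$. Then $\alpha\to0$ and $\rho^\alpha\to0$. Since $r\le N$, the bound is at most $N^{-\varepsilon+o(1)}$. ∎

### E.2 Proof of Theorem 5

Let $Y$ count the samples that appear in no batch. Then $\mathbb EY=N(1-p)^T$. Two given samples are both absent from one batch with probability
$$\frac{(N-K)(N-K-1)}{N(N-1)}\le(1-p)^2 .$$
The indicators that make up $Y$ therefore have nonpositive covariances, and $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\Pr(Y=0)\le1/\mathbb EY$.

Condition on a sequence of batches that omits some sample $n$. The transcript is then independent of $h_n$. Since the law of $h_n$ has no atoms, the attack outputs it with probability zero. This proves the first claim.

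If $p\to0$ and $T\le(1-\varepsilon)p^{-1}\ln N$, then $\mathbb EY\ge N^{\varepsilon-o(1)}\to\infty$, which proves the second. ∎
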